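# Conjugate Parallel Scan: Four polynomial shears give an exact and universal scan for neural Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson-Algebraic Parallel Scan (PAPS) proposes to compute a Hamiltonian trajectory as a walk in a finite-dimensional Lie group of polynomial maps. Its main theorem asserts that the walk preserves the symplectic form, volume and energy. Two problems affect this assertion: (i) degree truncation breaks the Jacobi identity and symplecticity, and (ii) the energy identity assumes that every generator commutes with the unknown Hamiltonian. We prove a theorem that needs neither truncation nor that assumption. For every $C^2$ Hamiltonian that is bounded together with its first two derivatives, and every compactly supported initial law, we conjugate a harmonic oscillator by **four polynomial shears** on the original phase space. The resulting walk lies in a compact Lie group of dimension $n^2$. It preserves the symplectic form, volume and a polynomial learned energy exactly. With probability $1-\beta$, each of its first $M$ steps has error at most $\eta$, and the true energy drifts by at most $\eta$ for all time. The degree is polynomial in $M/(\eta\beta)$ and the total arithmetic depth is $O_n(\log(M/\eta\beta))$, even for chaotic systems. A bounded number of further shears also matches forces and Jacobians. Examples show that exact conservation of the true energy and failure probability zero are both unattainable.

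## 1 Introduction

A prefix scan composes $M$ maps in $O(\log M)$ rounds, provided that composites have descriptions of bounded size (Blelloch, 1990). PAPS applies this idea to learned Hamiltonian dynamics. It seeks a finite-dimensional Poisson algebra of polynomials whose flows can be scanned, preserve the physical invariants, and approximate arbitrary systems. Its Theorem 4.1 asserts the invariance, and its Propositions 3.1 and 4.2 assert the group structure and the approximation.

These requirements pull against each other. Products of shears approximate every Hamiltonian flow (Turaev, 2003; Jin et al., 2020), but their degrees typically grow exponentially under iteration. Truncation bounds the degree and loses the geometry. A learned conjugate of an integrable flow has an exact group law, but reproduces a target exactly only if the two have the same dynamical invariants (He, 2026). The universality theorem of Bizzi et al. (2024) avoids this restriction by adding dimensions, and its conjugacy need not be symplectic.

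We show that all the requirements can be met together when accuracy is measured against the law of the initial state, as it is in the training objective of PAPS. We make two contributions.

**(1) An Exact and Universal Scan.** Theorem 4.1 gives one model with an exact finite-dimensional group law, exact invariants, accurate trajectories and no drift in the true energy. It uses four shears regardless of dimension, horizon and accuracy. It assumes no integrability and only two derivatives of the Hamiltonian, where the approximation result of PAPS asks for more than $2n$. Theorem 4.2 extends the approximation to derivatives of any fixed order.

**(2) Limits of the Guarantee.** Our statement departs from that of PAPS in two ways. The exactly conserved energy is the learned one, and a set of initial states of small probability is excluded. Proposition 4.3 shows that both departures are necessary, and that logarithmic depth is optimal.

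We write $d=2n$ and $z=(q,p)\in\mathbb R^d$, with symplectic form $\omega=\sum_i dq_i\wedge dp_i$ and $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. The Poisson bracket is $\{f,g\}=\nabla f\cdot J\nabla g$, and $\varphi_g^t$ is the flow of $\dot z=J\nabla g$. The closed ball of radius $R$ about the origin is $B_R$. Constants $C_n$ depend only on $n$.

**Problem Formulation: Trajectory Matching.** For $R\ge1$, let

$$\mathcal H_R=\{H\in C^2(\mathbb R^d):\ |H|,\ |\nabla H|,\ \|\nabla^2H\|\le R\}.$$

We are given $H\in\mathcal H_R$, a Borel probability measure $\mathbb P$ on $B_R$, a number of steps $M$, and a step size with $1/M\le\epsilon\le1/R$. Put

$$F=\varphi_H^\epsilon,\qquad \Lambda=\max_{0\le m\le M}\operatorname{Lip}(F^m)\le e^{RM\epsilon}.$$

The task is to reproduce $Fz_0,\dots,F^Mz_0$ for $z_0\sim\mathbb P$. The measure need not be invariant or have a density, so it may be carried by one energy surface. Any $C^2$ Hamiltonian with compact sublevel sets is covered after it is flattened to a constant above the energies of interest.

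## 2 Algebraic Conjugation of Hamiltonian Generators

PAPS closes its algebra by discarding all monomials of degree above $r$. We first explain why we need a different construction.

> **Example: Truncation Breaks the Structure ($n=1$, $r=3$).** For the truncated bracket, the Jacobi sum of $q$, $p^3$ and $qp^2$ equals $12p^3$. The truncated Lie series of $g=q^2p$ is the map
> $$(q,p)\mapsto\big(q+\epsilon q^2+\epsilon^2q^3,\ p(1-\epsilon q)^2\big),$$
> whose Jacobian determinant is $1-4(\epsilon q)^3+3(\epsilon q)^4$.

Thus Theorem 4.1 of PAPS fails for truncated flows. Its proof applies to untruncated flows, for which the scan is in general unavailable, and it also assumes $\{H,g_m\}=0$. We obtain closure by transporting a fixed algebra through a learned change of coordinates.

**Definition 2.1** (Shears). A *shear* with potential $V:\mathbb R^n\to\mathbb R$ is one of the maps

$$(q,p)\mapsto(q,\ p+\nabla V(q)),\qquad (q,p)\mapsto(q+\nabla V(p),\ p).$$

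It is symplectic, and its inverse has potential $-V$. It is *polynomial of degree at most $r$* if $V$ is.

**Definition 2.2** (Conjugated Poisson algebra). Let $\Psi$ be a product of polynomial shears. Set

$$\mathfrak u=\{\tfrac12z\cdot Sz+c:\ S=S^\top,\ SJ=JS,\ c\in\mathbb R\},\qquad \mathfrak g_\Psi=\{f\circ\Psi:f\in\mathfrak u\}.$$

Given $\nu,\rho>0$, the *learned energy* is

$$H_\theta=h\circ\Psi,\qquad h(z)=\tfrac\nu2(|z|^2-\rho^2).$$

*Intuition.* The generators may have high degree, but the algebra always has dimension $n^2+1$. All information about the target is stored in $\Psi$, which is never composed with itself.

## 3 Conjugated Algebra Meets Parallel Scan

Following PAPS, we call a sequence of generators $\mathbf g=(g_1,g_2,\dots)$ an *ordered dictionary*. For $g_m\in\mathfrak g_\Psi$, its *walk* is

$$\mathcal W_{\mathbf g}(0)=\mathrm{Id},\qquad \mathcal W_{\mathbf g}(m)=\varphi^\epsilon_{g_m}\circ\mathcal W_{\mathbf g}(m-1).$$

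We identify $\mathrm U(n)$ with the orthogonal symplectic matrices. A *circuit* consists of real constants and two-input addition and multiplication gates.

**Proposition 3.1** (Exact scan). *Let $\Psi$ be a product of $L$ polynomial shears of degree at most $r$, where $r\ge2$.*

1. *The space $\mathfrak g_\Psi$ is closed under the untruncated Poisson bracket, and $H_\theta$ lies in its center.*
2. *Its flows lie in the compact Lie group $\Psi^{-1}\mathrm U(n)\Psi$, which consists of polynomial symplectomorphisms of degree at most $r^{2L}$.*
3. *For every dictionary, the states $\mathcal W_{\mathbf g}(m)z_0$, $m\le M$, are computed by a circuit of depth at most $C_n(L\log r+\log M)$ and size at most $C_nML(r+1)^n$.*

**Conjugate Parallel Scan.** Write $g_m=(\frac12z\cdot S_mz+c_m)\circ\Psi$ and $U_m=e^{\epsilon JS_m}$. Then

$$\mathcal W_{\mathbf g}(m)=\Psi^{-1}\circ(U_m\cdots U_1)\circ\Psi. \tag{1}$$

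The algorithm encodes $z_0$ once, scans the matrices, and decodes all $M$ states in parallel. Proposition 3.1 is elementary. The difficulty is to show that so rigid a model can follow an arbitrary Hamiltonian system.

## 4 Theoretical Findings

This section states the main theorem, its extension to derivatives, and its limits. The proofs are in the appendix.

**Theorem 4.1** (The four-shear walk is exact and universal). *Let $n\ge1$, and let $H,\mathbb P,M,\epsilon$ be as in Section 1. Fix $\eta,\beta\in(0,1)$ and put $Q=2M/(\eta\beta)$. There exist a product $\Psi$ of four polynomial shears of degree at most $Q^{C_n}$, constants $\nu,\rho>0$, and a compact set $E$ with $\mathbb P(E)\ge1-\beta$, such that the following hold. Here $z_m=\varphi_{H_\theta}^{m\epsilon}(z_0)$ is the walk of the constant dictionary $g_m=H_\theta$.*

*(i) **Exact invariants.** For every dictionary in $\mathfrak g_\Psi$ and every $m\ge0$, on all of $\mathbb R^d$,*

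$$\mathcal W_{\mathbf g}(m)^*\omega=\omega,\qquad H_\theta\circ\mathcal W_{\mathbf g}(m)=H_\theta,\qquad \det D\mathcal W_{\mathbf g}(m)=1.$$

*(ii) **Accuracy.** For $z_0\in E$,*

$$\max_{0\le m<M}|z_{m+1}-Fz_m|\le\eta,\qquad \max_{0\le m\le M}|z_m-F^mz_0|\le M\Lambda\eta.$$

*Beyond the horizon, the one-step bound fails at most once in any $\lceil6M/\beta\rceil$ consecutive steps.*

*(iii) **No drift.** For $z_0\in E$ and all $m\ge0$,*

$$|H_\theta(z_m)-H(z_m)|\le\eta,\qquad |H(z_m)-H(z_0)|\le\eta.$$

*Every Lipschitz first integral $f$ of $H$ also satisfies $|f(z_m)-f(z_0)|\le\eta\operatorname{Lip}f$.*

*(iv) **Training loss.** If $H$ is constant outside $B_R$, then*

$$\mathbb E_{z_0\sim\mathbb P}\max_{m\le M}|z_m-F^mz_0|^2\le(M\Lambda\eta)^2+5R^2\beta.$$

*(v) **Cost.** A circuit of depth at most $C_n\log Q$ and size at most $Q^{C_n}$ computes $z_1,\dots,z_M$ from $z_0$.*

The depth in (v) includes the evaluation of all polynomials. Taking $\eta=\delta/(M\Lambda)$ gives trajectory error $\delta$ at depth $O_n(\log(M\Lambda/\delta\beta))$. This is $O(\log M)$ whenever $\Lambda$ grows polynomially. For chaotic systems, following the true orbit costs the extra term $\log\Lambda$. The one-step bound and the drift bounds do not depend on $\Lambda$.

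Closeness of states does not by itself imply closeness of forces. The next result supplies it.

**Theorem 4.2** (Forces, Jacobians and higher derivatives). *For every $k\ge1$ there is $L=L(n,k)$ with the following property. In the setting of Theorem 4.1, let $H$ be smooth. Then there exist a product $\Psi$ of $L$ polynomial shears, constants $\nu,\rho>0$, and a compact set $E$ with $\mathbb P(E)\ge1-\beta$, such that (i)–(iii) hold and*

$$|\partial^\alpha(\varphi_{H_\theta}^{m\epsilon}-F^m)(z_0)|\le\eta,\qquad |\partial^\alpha(H_\theta-H)(z_m)|\le\eta$$

*for all $z_0\in E$, $0\le m\le M$ and $|\alpha|\le k$.*

The number of shears is again independent of the target, horizon and accuracy, although we give no degree bound here. One consequence concerns model validation. A model can match the states, forces and Jacobians of a chaotic system with high probability while all of its own orbits are periodic.

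**Proposition 4.3** (Limits). *Fix $\epsilon\in(0,1]$. In (a) and (b), let $H=|z|^4/4$ on $B_2$, and let $\mathbb P$ be uniform on $B_1$.*

*(a) **The true energy cannot be exactly conserved.** For some $\delta>0$, no polynomial map $W$ satisfies both $H(Wz)=H(z)$ and $|Wz-Fz|\le\delta$ on a set of probability at least $1/2$.*

*(b) **Logarithmic depth is necessary.** Let $M\epsilon\ge4\pi$. A polynomial map that is within $1/4$ of $F^M$ with probability greater than $1-2^{-n}/24$ has degree greater than $M\epsilon/(16\pi)$. Any circuit for it has depth at least $\log_2(M\epsilon/16\pi)$.*

*(c) **The failure probability cannot be zero.** Let $H$ be smooth, equal to $q\cdot p$ on $[-3,3]^d$, and equal to $n+2$ outside a ball $B_{R_0}$ containing that cube. Put $\delta=(1-e^{-\epsilon})/2$. Let $W$ be a polynomial symplectomorphism with $\sup_{m\ge0}\deg W^m<\infty$, and let $G$ be any function with $G\circ W=G$. Then $|W-F|\le\delta$ and $|G-H|\le\delta$ cannot both hold throughout $B_{R_0+1}$.*

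Parts (a) and (c) apply to every group of polynomial symplectomorphisms of bounded degree, however large the bound. In (b), a radial cutoff of $H$ has $\Lambda=O(M)$. For fixed small $\epsilon$, Theorem 4.1 therefore attains the lower bound up to a constant factor.

## 5 Related Work

**Symplectic Networks.** Turaev (2003) and Berger and Turaev (2022) prove density theorems for products of Hénon-like maps or shears. Jin et al. (2020) and Tapley (2024) establish neural and polynomial versions. SympFlow (Canizares et al., 2024) and Hamilton–Jacobi Networks (Saltzis and Tefas, 2026) take time as an input, so they evaluate one time window in parallel and compose windows sequentially. The density theorems are uniform on compact sets, which is stronger than approximation in probability. They provide neither a finite-dimensional group nor an exactly conserved autonomous energy. Proposition 4.3(c) shows that uniform approximation is incompatible with having both in the polynomial setting. Part (a) is in the spirit of the obstruction of Ge and Marsden (1988).

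**Learned Conjugacies.** The architecture (1) is not new. Bondesan and Lamacraft (2019), Li et al. (2020) and Daigavane et al. (2022) learn canonical transformations to integrable systems. He (2026, Proposition 4) records the exact conservation laws of such models, which underlie our part (i). The error bound in that work assumes that an exact conjugacy exists. The closest universality theorem is that of Bizzi et al. (2024), who conjugate an augmented system to an affine flow. To our knowledge, Theorem 4.1 is the first universality theorem for symplectic conjugates of linear flows on the original phase space.

**Parallelizing Dynamical Systems.** Gonzalez et al. (2025) evaluate nonlinear recurrences by repeated linear scans, and obtain $O(\log^2M)$ parallel time under a negative top Lyapunov exponent. A volume-preserving system never meets that hypothesis. The use of degree to bound parallel time from below goes back to Kung (1976).

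**Approximation in Measure.** Our strategy descends from the Rokhlin and conjugacy lemmas (Halmos, 1956) and the conjugation method of Anosov and Katok (1970). Lemma A.1 is the discretization of Lax (1971). Brenier and Gangbo (2003) and Zhu et al. (2021) prove $L^p$ density results for volume-preserving maps. We also borrow the three-shear rotation of Paeth (1986), the kick factorization of Irwin (1989), and the idea of Alberti (1991) of prescribing derivatives by small oscillations. The new step is a placement of the discretized orbits on oscillator circles that respects the energy and can be reached by four shears of controlled degree (Lemmas A.2–A.4).

## 6 Conclusion

A harmonic oscillator conjugated by four polynomial shears provides the exact group law, exact invariants and universality that PAPS seeks, with the two qualifications forced by Proposition 4.3.

Our results are existence theorems in exact arithmetic, and they control the model only at the sampled times $m\epsilon$. The construction stores a discretization of the flow, so its exponent $C_n$ grows with the dimension. We do not obtain the rate $r^{1-s}$ that PAPS states for $C^s$ Hamiltonians, and we make no claim about training. Better degree bounds for smoother systems, and the least possible number of shears, remain open.

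# A Appendix

Section A.1 proves the exact identities. Section A.2 constructs the four shears and proves Theorem 4.1. Sections A.3 and A.4 prove Theorem 4.2 and Proposition 4.3.

| Symbol | Meaning |
|---|---|
| $\ell,\ \kappa$ | Lattice spacing and discretization error |
| $\sigma$ | Lattice bijection approximating $F$ |
| $X,\ N$ | Starting points and length of the stored orbit segments |
| $K$ | Period of the oscillator, in steps |
| $\langle j\rangle$ | Residue of $j$ modulo $N$, in $\{0,\dots,N-1\}$ |
| $\gamma$ | Relative width of the gaps between cells |

## A.1 Symplecticity

*Proof of Proposition 3.1.* If $S$ is symmetric and commutes with $J$, then $JS$ is both Hamiltonian and skew-symmetric. These matrices form the Lie algebra of $\mathrm U(n)$. Hence $\mathfrak u$ is closed under brackets, its flows lie in $\mathrm U(n)$, and they preserve $h$.

Since $\Psi$ is symplectic,

$$\{f\circ\Psi,g\circ\Psi\}=\{f,g\}\circ\Psi,\qquad \varphi^t_{f\circ\Psi}=\Psi^{-1}\varphi_f^t\Psi.$$

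Both $\Psi$ and $\Psi^{-1}$ have degree at most $r^L$. This proves the first two claims and (1).

Each monomial of degree at least two is a product of two monomials of about half its degree. A shear therefore has a circuit of depth $O_n(\log r)$ and size $O_n((r+1)^n)$. The matrix scan has depth $O_n(1+\log M)$ and size $O_n(M)$. This proves the third claim. $\square$

Formula (1) also gives the three identities of Theorem 4.1(i), for every $\Psi$.

## A.2 Universal Approximation

We call a quantity *moderate* if its absolute value is at most $Q^{C_n}$. Note that $R\le1/\epsilon\le M$. Set

$$N=\lceil6M/\beta\rceil,\quad \kappa=\frac{\eta}{10RN},\quad \ell=\frac{\kappa}{4\sqrt d},\quad X=\{a\in\ell\mathbb Z^d:|a|\le R+1+2N\}.$$

Let $K$ be the least multiple of $2N$ satisfying

$$K^{1/4}\ge30M/\kappa+17|X|, \tag{2}$$

and put $\nu=2\pi/(K\epsilon)$ and $\rho=K^{7/4}$. The numbers $N,\kappa,\ell,|X|,K,\nu,\rho$ and their reciprocals are moderate.

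The map $F$ preserves volume. Since $\epsilon R\le1$, it satisfies $|Fz-z|\le1$ and $\operatorname{Lip}F\le3$.

**Lemma A.1** (Lax discretization). *There is a bijection $\sigma$ of $\ell\mathbb Z^d$ with $|\sigma x-Fx|\le\kappa$ for all $x$.*

*Proof.* Form a bipartite graph on two copies of the lattice. Join $x$ to $y$ when $F(x+[0,\ell)^d)$ meets $y+[0,\ell)^d$. The graph is locally finite. By volume preservation, every finite set on either side has at least as many neighbors as elements.

The marriage theorem for locally finite graphs (Hall, 1948) gives, for each side, a matching that covers it. The Cantor–Bernstein construction combines these into a perfect matching $\sigma$. Adjacent vertices satisfy $|y-Fx|\le\sqrt d\,\ell+3\sqrt d\,\ell=\kappa$. $\square$

In particular, $|\sigma x-x|\le2$.

**Cells and chains.** We cut each lattice cube into $K$ slabs, whose labels will serve as a clock. Let $e$ be the unit vector of the coordinate $q_1$. For $\gamma\in(0,1/2)$ and $u\in[0,\ell)^d$, both chosen later, define the *cells*

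$$C_{x,j}=u+x+\frac{j\ell}Ke+B,\qquad B=(1-\gamma)\big([0,\ell/K]\times[0,\ell]^{d-1}\big),$$

where $x\in\ell\mathbb Z^d$ and $0\le j<K$. They are disjoint, and every point of $C_{x,j}$ is within $\kappa$ of $x$.

For $a\in X$, the *chain* of $a$ consists of the $K$ cells

$$C(a,j)=C_{\sigma^{\langle j\rangle}a,\,j}=:c(a,j)+B.$$

We read $j$ modulo $K$, which is consistent because $N$ divides $K$. Since $\sigma$ is a bijection, distinct pairs $(a,j)$ give distinct cells. Every cell $C_{x,j}$ that meets $B_R$ belongs to a chain, since $|\sigma^{-\langle j\rangle}x|\le R+1+2N$. All chain cells lie in $[-Z,Z]^d$, where $Z=R+2+4N$.

**Placement on circles.** Choose numbers $\tau_a\in[-\frac18,\frac18]$, $a\in X$, at mutual distance at least $1/(4|X|)$. Put

$$\theta_j=\frac{2\pi(j+\frac14)}K,\qquad \rho_a=\sqrt{\rho^2+2H(a)/\nu},\qquad \zeta_a=\rho_a\exp(2\pi\tau_aJ/K)\,e.$$

Since $2|H(a)|/\nu\le K$, the radius $\rho_a$ is well defined and $|\rho_a-\rho|\le K^{-3/4}$. By construction, $h(\zeta_a)=H(a)$. Define $\Psi_0$ on the chain cells by

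$$\Psi_0(c(a,j)+w)=\exp(\theta_jJ)(\zeta_a+w),\qquad w\in B. \tag{3}$$

One oscillator step is the rotation $\exp(2\pi J/K)$, so

$$\varphi_h^{m\epsilon}\,\Psi_0(c(a,j)+w)=\Psi_0(c(a,j+m)+w). \tag{4}$$

**Lemma A.2** (Energy and separation). *On $C(a,j)$ we have $|h\circ\Psi_0-H(a)|\le\kappa$. The projections of the sets $\Psi_0(C(a,j))$ to the $p_1$-axis are at mutual distance at least $1/(2K)$.*

*Proof.* For $w\in B$ we have $|w|\le1$ and $|w_{q_1}|\le1/K$. The vector $\zeta_a$ has length at most $2\rho$, and its angle with $e$ is at most $1/K$. Thus $|\zeta_a\cdot w|\le4\rho/K$. By (2),

$$|h(\zeta_a+w)-H(a)|\le\frac{2\pi M}K\Big(4K^{3/4}+\frac12\Big)\le30MK^{-1/4}\le\kappa.$$

Rotations preserve $h$, so the first claim follows.

For the second, assign to $C(a,j)$ the angle $\vartheta=\theta_j+2\pi\tau_a/K$. The $p_1$-coordinate of (3) is

$$-\rho_a\sin\vartheta-w_{q_1}\sin\theta_j+w_{p_1}\cos\theta_j.$$

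It differs from $-\rho\sin\vartheta$ by at most

$$K^{-3/4}+2/K+|\cos\vartheta|. \tag{5}$$

Take two distinct cells $C(a,j)$ and $C(a',j')$, with angles $\vartheta$ and $\vartheta'$. Set

$$A=\Big|\cos\frac{\vartheta+\vartheta'}2\Big|,\qquad A'=\Big|\sin\frac{\vartheta-\vartheta'}2\Big|,\qquad s=\max(A,A').$$

The half-sum equals $\frac\pi K(j+j'+\frac12+\tau_a+\tau_{a'})$. Since $K$ is even, its distance from $\frac\pi2+\pi\mathbb Z$ is at least $\pi/(4K)$. The half-difference equals $\frac\pi K(j-j'+\tau_a-\tau_{a'})$, and its distance from $\pi\mathbb Z$ is at least $\pi/(4K|X|)$. Hence

$$s\ge A\ge\frac1{2K},\qquad \min(A,A')\ge\frac1{2K|X|}.$$

Using (2), we obtain

$$\rho|\sin\vartheta-\sin\vartheta'|=2\rho AA'\ge K^{3/4}s/|X|\ge17K^{1/4}s.$$

The addition formula gives $|\cos\vartheta|,|\cos\vartheta'|\le A+A'\le2s$. Since $1/K\le2s$, the quantity (5) is at most $8K^{1/4}s$ for each cell. The two projections are therefore at distance at least $K^{1/4}s\ge1/(2K)$. $\square$

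**Lemma A.3** (Four shears). *There is a product of four shears that agrees with the affine formula (3) near every chain cell. Its potentials are smooth and compactly supported, with $|\nabla V|\le Y$ and $\|\nabla^2V\|\le Y/\gamma$. Here $Y\ge R$ is moderate and independent of $\gamma$ and $u$.*

*Proof.* Put $t_j=\tan(\theta_j/2)$. The distance from $\theta_j/2$ to $\frac\pi2+\pi\mathbb Z$ is at least $\pi/(4K)$, so $|t_j|\le2K$. Direct multiplication gives

$$\exp(\theta_jJ)=\begin{pmatrix}I&t_jI\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-\sin\theta_j\,I&I\end{pmatrix}\begin{pmatrix}I&t_jI\\0&I\end{pmatrix}. \tag{6}$$

On each coordinate axis, the cells project to a family of intervals with gaps at least $\gamma\ell/K$. At most $N_1=\lceil2ZK/\ell\rceil+1$ of these lie in $[-Z,Z]$. Number them consecutively from $1$. Choose a smooth function $\mathbb R\to[0,N_1]$ that equals $i$ near the $i$-th interval and has derivative $O(K/\gamma\ell)$.

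Applying these functions coordinatewise gives gradient fields $\iota(q)$ and $\iota'(p)$ on $\mathbb R^n$. On chain cells, the pair $(\iota,\iota')$ determines the cell, and $\iota$ alone determines its label $j$. Put $D=10KZ$, and prescribe the shears as follows.

1. On $[-Z,Z]^n$, use $p\mapsto p+D\iota(q)$. A cell with $\iota=\mathbf i$ now has its $p$-projection in the cube $D\mathbf i+[-Z,Z]^n$. These cubes are at mutual distance at least $1$.

2. On the cube with index $\mathbf i$, use
$$q\mapsto q+D\big(\iota'(p-D\mathbf i)+N_1\mathbf i\big)+t_j(p-D\mathbf i).$$
The integer vector $\iota'+N_1\mathbf i$ determines the cell. The other two terms have total sup norm at most $3KZ$. So the $q$-projections of the chain cells are now at mutual distance at least $1$.

3. On the $q$-projection of the image of $C(a,j)$, use $p\mapsto p-(\sin\theta_j)q+b_{a,j}$. Choose $b_{a,j}$ so that the corner $c(a,j)$ receives the momentum required by (3). By (6), every point of the cell then has its required momentum. By Lemma A.2, the $p$-projections are now at mutual distance at least $1/(2K)$.

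4. On each of these projections, use $q\mapsto q+t_jp+b'_{a,j}$. Choose $b'_{a,j}$ so that the corner receives its required position. By (6), the composite is (3).

Each shear has been prescribed on compact sets that are at least $1/(2K)$ apart and lie in a ball of moderate radius. Each prescribed displacement is the gradient of a smooth function on $\mathbb R^n$, which we normalize to vanish at the origin. Near these sets, the function and its gradient are moderate independently of $\gamma$ and $u$. Its Hessian is at most a moderate multiple of $1/\gamma$.

Multiply the functions by cutoffs that equal $1$ near the respective sets, have disjoint supports, and have first and second derivatives $O_n(K)$ and $O_n(K^2)$. Their sum is the required potential. $\square$

We write $\Psi_0$ for this product, and fix

$$\gamma=\beta/(10^3dY^2).$$

Then $1/\gamma$ is moderate as well.

**Lemma A.4** (Polynomial potentials). *There is a product $\Psi$ of four polynomial shears of moderate degree such that, for all $z\in B_R$ and $t\in\mathbb R$,*

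$$|\Psi^{-1}\varphi_h^t\Psi z-\Psi_0^{-1}\varphi_h^t\Psi_0z|\le\kappa,\qquad |h(\Psi z)-h(\Psi_0z)|\le\kappa. \tag{7}$$

*Proof.* Choose a moderate $Y'\ge R+8Y+1$ such that all four potentials are supported in $\{|x|\le Y'\}$. Let $k_r$ be the probability density on $\mathbb R^n$ proportional to $(1-|x|^2/4Y'^2)_+^r$. On $\{|x|\le Y'\}$, the convolution $V*k_r$ agrees with a polynomial of degree at most $2r$. Use this polynomial in place of $V$.

The second moment of $k_r$ is $4Y'^2n/(n+2r+2)$. So the error in the gradient on that ball is at most

$$\xi=(Y/\gamma)\,2Y'\sqrt{n/(2r)}.$$

The map $\Psi_0^{-1}\varphi_h^t\Psi_0$ consists of one rotation and eight shears. Each shear moves points by at most $Y$ and is $(1+Y/\gamma)$-Lipschitz. Starting from $B_R$, all intermediate points therefore lie in $B_{Y'-1}$.

By induction over the nine maps, the polynomial computation stays within $8(1+Y/\gamma)^8\xi$ of the smooth one, provided that this number is at most $1$. The function $h$ has a moderate Lipschitz constant on $B_{Y'}$. A moderate $r$ therefore gives (7). $\square$

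*Proof of Theorem 4.1.* Parts (i) and (v) follow from Section A.1 and Lemma A.4.

*Choice of $u$ and $E$.* Call a cell *late* if $\langle j\rangle\ge N-M$. Take $u$ uniform in $[0,\ell)^d$. A fixed point lies in no cell with probability at most $d\gamma$, and in a late cell with probability at most $M/N\le\beta/6$. By Fubini's theorem and Markov's inequality, some $u$ satisfies both

$$\mathbb P(\text{no cell})\le3d\gamma\le\beta/2,\qquad \mathbb P(\text{late cell})\le\beta/2.$$

Fix this $u$. Let $E$ be the intersection of $B_R$ with the union of the cells that are not late. Then $E$ is compact and $\mathbb P(E)\ge1-\beta$.

If $z_0\in B_R$ lies in any cell $C(a,j)$, then (4) and (7) give

$$|z_m-\sigma^{\langle j+m\rangle}a|\le2\kappa\qquad(m\ge0). \tag{8}$$

*Part (ii).* Suppose $\langle j+m\rangle\ne N-1$, and put $x=\sigma^{\langle j+m\rangle}a$. Then

$$|z_{m+1}-Fz_m|\le|z_{m+1}-\sigma x|+|\sigma x-Fx|+3|x-z_m|\le9\kappa\le\eta.$$

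The exceptional case occurs once in $N$ steps. For $z_0\in E$, it does not occur when $m<M$. The global bound follows from

$$z_m-F^mz_0=\sum_{i=1}^m\big(F^{m-i}(z_i)-F^{m-i}(Fz_{i-1})\big).$$

*Part (iii).* If $f\circ F=f$, then $|f(\sigma x)-f(x)|\le\kappa\operatorname{Lip}f$. By (8), for all $m\ge0$,

$$|f(z_m)-f(a)|\le(N+1)\kappa\operatorname{Lip}f. \tag{9}$$

Hence $|f(z_m)-f(z_0)|\le(\eta/R)\operatorname{Lip}f$. This includes $f=H$, for which $\operatorname{Lip}H\le R$. By (7) and Lemma A.2, $H_\theta(z_m)=h(\Psi z_0)$ is within $2\kappa$ of $H(a)$. So $|H_\theta(z_m)-H(z_m)|\le R(N+3)\kappa\le\eta$.

*Part (iv).* Here $F$ is the identity outside $B_R$, so $\max(|z|,R)$ is a $1$-Lipschitz first integral. On late cells, (9) gives $|z_m|\le R+1$, and the error is at most $3R$. Outside the cells, (7) gives $|z_m|\le R+8Y+1$, and the error is at most $11Y$. The expected squared error is therefore at most

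$$(M\Lambda\eta)^2+9R^2\cdot\frac\beta2+121Y^2\cdot3d\gamma\le(M\Lambda\eta)^2+5R^2\beta.\qquad\square$$

## A.3 Approximation of Derivatives

Let $[f]_z$ denote the Taylor polynomial of order $k$ at $0$ of $w\mapsto f(z+w)-f(z)$. We call it the *jet* of $f$, and measure it by its largest partial derivative at $0$. The chain rule reads $[f\circ g]_z=[f]_{g(z)}\circ[g]_z$, with terms above order $k$ discarded. Jets of local symplectomorphisms form a group $\mathcal J$.

We use two known facts.

- Every real symplectic matrix is a product of at most five linear shears (Jin, Lin and Xiao, 2021).
- A smooth function that vanishes at $0$ and has nonzero differential there is the first coordinate of a local symplectomorphism fixing $0$. This is a case of the Carathéodory–Jacobi–Lie theorem (Libermann and Marle, 1987).

**Lemma A.5** (Kick factorization). *There is $L'=L'(n,k)$ such that every element of $\mathcal J$ is the jet of a product of $L'$ polynomial shears fixing $0$, whose types alternate in a fixed order.*

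*Proof.* Remove the linear part with five shears. Suppose that the remaining jet is $w+X_i(w)+\cdots$, with $X_i$ homogeneous of degree $i$ and $2\le i\le k$. The symplectic condition at order $i-1$ gives $X_i=J\nabla f$, where $f$ is homogeneous of degree $i+1$.

Powers of linear forms span the homogeneous polynomials. So $f$ is a sum of at most $\binom{d+i}{i+1}$ terms $c\,l^{i+1}$, with $l\neq0$ linear. The time-one flow of such a term is $w+J\nabla(c\,l^{i+1})(w)$. A symplectic matrix taking $l$ to $q_1$ conjugates it to a shear, so it is a product of at most eleven shears.

Composing with the inverses of these flows removes $X_i$. Continue up to $i=k$, and insert identity shears to obtain the fixed order. $\square$

*Proof of Theorem 4.2.* We conjugate the smooth model by a map that is close to the identity but has prescribed jets.

*Step 1: the base model.* Run Section A.2 with $\beta/2$ and a small $\eta'\le\eta/(M\Lambda)$ in place of $\beta$ and $\eta$. Keep the smooth map $\Psi_0$, and call the good set $E_0$.

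The number $N$ and the ball containing $X$ do not depend on $\eta'$. Every point of $C(a,j)$ is within $(3^N+1)\kappa$ of $F^{\langle j\rangle}a$. By uniform continuity, we can fix $\eta'$ so that the jets of $H$ and of each $F^m$, $m\le M$, differ by at most $\eta/3$ between these two points.

Near each chain cell, $W_0(m)=\Psi_0^{-1}\varphi_h^{m\epsilon}\Psi_0$ is a translation, and

$$h\circ\Psi_0(c(a,j)+w)=h_a(w):=h(\zeta_a+w).$$

The gradient of $h_a$ does not vanish on $B$.

*Step 2: the required jets.* For each $a\in X$ and $w\in B$, there is $\Gamma\in\mathcal J$ such that

$$\big\|[h_a]_w\circ\Gamma\circ[F^i]_a^{-1}-[H]_{F^ia}\big\|<\eta/3\qquad(0\le i<N). \tag{10}$$

Indeed, $H\circ F^i=H$ gives $[H]_{F^ia}=[H]_a\circ[F^i]_a^{-1}$. It thus suffices to make $[h_a]_w\circ\Gamma$ close to $[H]_a$. By the second fact above, it can be made equal to any function jet with nonzero linear part, and such jets are dense.

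Condition (10) is open in $w$. By compactness, we can cut $B$ by a fine product grid so that one $\Gamma_{a,b}$ works for each $a$ and each sub-box $b$. Choose the cuts so that their translates in the chain cells have $\mathbb P$-measure zero. This excludes only countably many positions. Delete thin open neighborhoods of the cuts, losing probability at most $\beta/4$.

Call the remaining sets $c(a,j)+b$ *small cells*. Assign to each the jet

$$\Gamma_{a,b}\circ[F^{\langle j\rangle}]_a^{-1}. \tag{11}$$

Apply the first two shears of Lemma A.3 to this finer grid, with $t_j=0$. This gives a map $\Sigma$ that is a translation near every small cell. The images have pairwise disjoint $q$-projections and pairwise disjoint $p$-projections.

*Step 3: inserting the jets.* For each small cell $\mathsf c$, factor (11) by Lemma A.5. Call the potentials $V_{\mathsf c,i}$, $1\le i\le L'$, normalized so that their values and gradients vanish at $0$.

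Put $\beta'=\beta/(8(M+1)L')$. Choose $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ equal to $1$ on an open set $O$ of volume at least $1-\beta'$. Take independent uniform shifts $u_{\mathsf c,i}\in[0,1)^n$. For small $\mu>0$, form

$$\sum_{v\in\mu(\mathbb Z^n+u_{\mathsf c,i})}\chi\Big(\frac{x-v}\mu\Big)V_{\mathsf c,i}(x-v).$$

Multiply this by a fixed cutoff equal to $1$ near the relevant projection of $\Sigma(\mathsf c)$, with disjoint supports for distinct cells. The sum over $\mathsf c$ is the potential of the $i$-th layer.

Let $\Theta$ be the composite of $\Sigma$, these $L'$ layers, and $\Sigma^{-1}$, in that order. Each layer has displacement $O(\mu)$, so $\Theta^{\pm1}=\mathrm{Id}+O(\mu)$ uniformly. Say that a layer is *met well* if its argument $x$ satisfies $(x-v)/\mu\in O$ for some $v$. Its jet at that point is then the prescribed factor, up to $O(\mu)$.

Fix $z_0\in E_0$ in a small cell $c(a,j)+b$, and put $z_m=\Theta^{-1}W_0(m)\Theta z_0$. In computing $\Theta z_0$, the point entering a layer is independent of that layer's shift. So each layer is met well with probability at least $1-\beta'$.

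For $1\le m\le M$, the evaluation of $\Theta^{-1}$ takes place near the different small cell $c(a,j+m)+b$. Again the point entering each inverse layer is independent of that layer's shift. A shear and its inverse have the same argument. Hence, with probability at least $1-\beta/8$, the jets $[\Theta]_{z_m}$ equal their assigned values (11) up to $O(\mu)$ for all $0\le m\le M$.

By Fubini's theorem and inner regularity, we can fix the shifts so that this holds on a compact set $E\subset E_0$ with $\mathbb P(E)\ge1-\beta$.

*Step 4: conclusion.* Put $\Psi_1=\Psi_0\circ\Theta$, a product of $8+L'$ shears. Let $z_0=c(a,j)+w\in E$ and $i=\langle j\rangle$. Since $i+M<N$, the chain rule gives

$$[\Psi_1^{-1}\varphi_h^{m\epsilon}\Psi_1]_{z_0}=[\Theta]_{z_m}^{-1}\circ[\Theta]_{z_0}=[F^{i+m}]_a\circ[F^i]_a^{-1}+O(\mu)=[F^m]_{F^ia}+O(\mu),$$

$$[h\circ\Psi_1]_{z_m}=[h_a]_w\circ\Gamma_{a,b}\circ[F^{i+m}]_a^{-1}+O(\mu).$$

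By Step 1 and (10), these are within $2\eta/3+O(\mu)$ of $[F^m]_{z_0}$ and $[H]_{z_m}$, respectively. The implied constants do not depend on the shifts or on $z_0$.

Fix $\mu$ small, and replace the potentials by polynomials as in Lemma A.4, using a ball large enough for all intermediate points. The convolutions converge with all derivatives. For large $r$, the derivative bounds therefore hold with $\eta$, and (7) holds too. Parts (ii) and (iii) follow from (7) as before, with $\eta'$ in place of $\eta$. They also give the bounds for $\alpha=0$. $\square$

## A.4 Obstructions

*Proof of Proposition 4.3(a).* On $B_1$ we have $Fz=\exp(\epsilon|z|^2J)z$. Suppose that $W$ has the stated properties with $\delta\le1$. Then $|Wz|^2=|z|^2$ on a set of positive volume, and hence identically. The squares of the top-degree components cannot cancel, and $W(0)=0$. So $W$ is linear and orthogonal.

If such maps existed for a sequence $\delta\to0$, a subsequence would converge to an orthogonal map. That map would agree with $F$ on the limit superior of the good sets, which has probability at least $1/2$. By analyticity, $F$ would be linear on $B_1$, which is false. $\square$

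*Proof of Proposition 4.3(b).* Put $T=M\epsilon$, and suppose $\deg W\le T/(16\pi)$. Write $z=\sqrt u\,v$ with $|v|=1$. The variable $u$ is independent of $v$ and has density $nu^{n-1}\ge2^{-n}$ on $[\frac12,1]$. Moreover, $v\cdot F^Mz=\sqrt u\cos(Tu)$.

Fix $v$. The interval $[\frac12,1]$ contains at least $T/(8\pi)$ disjoint periods of this cosine. The function $v\cdot W(\sqrt u\,v)$ is a polynomial in $\sqrt u$, so it changes sign in at most $\deg W$ of them.

In each period, $\sqrt u\cos(Tu)$ exceeds $1/4$ on at least a third of the length, and is below $-1/4$ on at least another third. A period without a sign change therefore contains a set of length $2\pi/(3T)$ on which the error exceeds $1/4$. The total length of these sets is at least $1/24$. So the error exceeds $1/4$ with probability at least $2^{-n}/24$, a contradiction.

The depth bound follows because a circuit of depth $D$ computes polynomials of degree at most $2^D$. $\square$

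*Proof of Proposition 4.3(c).* Suppose that both inequalities hold, and let $\Delta=[-1,1]^d$. We show that every point of $\Delta$ is recurrent, and then find one that is not.

Let $z\in\Delta$, so that $H(z)\le n$. If $W^mz\in B_{R_0+1}$, conservation of $G$ gives $H(W^mz)\le n+2\delta<n+2$. Thus $FW^mz\in B_{R_0}$, and so $W^{m+1}z\in B_{R_0+1}$. By induction, all iterates are uniformly bounded on $\Delta$.

Their degrees are bounded, so their coefficients are bounded, and they are uniformly Lipschitz on $\Delta$. Since $W$ preserves volume, the Poincaré recurrence theorem gives $\liminf_m|W^mz-z|=0$ for almost every $z\in\Delta$. The uniform Lipschitz bound extends this to every $z\in\Delta$.

On $\Delta$ we have $F(q,p)=(e^\epsilon q,e^{-\epsilon}p)$. Write $W=F+(a,b)$, where $|a|,|b|\le\delta$. For $m\ge1$, map a sequence $(x_i)_{i=0}^m$, with $x_i=(q^{(i)},p^{(i)})\in\Delta$, to the sequence defined by

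$$\tilde q^{(i)}=e^{-\epsilon}\big(q^{(i+1)}-a(x_i)\big),\qquad \tilde p^{(i+1)}=e^{-\epsilon}p^{(i)}+b(x_i)\qquad(0\le i<m),$$

together with $\tilde q^{(m)}=0$ and $\tilde p^{(0)}=(1,0,\dots,0)$. Since $e^{-\epsilon}+\delta<1$, this is a continuous self-map of $\Delta^{m+1}$. A Brouwer fixed point is an orbit segment of $W$ in $\Delta$ whose initial point has $p_1=1$.

Letting $m\to\infty$ and using compactness, we find $z\in\Delta$ with $p_1=1$ whose whole forward orbit lies in $\Delta$. Every later point of this orbit has $|p_1|\le e^{-\epsilon}+\delta=1-\delta$. So $z$ is not recurrent, a contradiction. $\square$
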